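\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\refmark}{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1 }
\newcommand{\proofpart}[1]{\par\medskip\noindent\textit{\underline{#1}}\par\noindent}
\newcommand{\X}{\mathbf{X}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\begin{center}
{\LARGE\bf Exponentially Accurate Causal Inference\\[2mm] for Circular Data}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The average direction treatment effect (ADTE) and the average length treatment effect (ALTE) describe how a treatment rotates and concentrates a circular outcome. Wu (2025) showed that their inverse probability weighted estimators are asymptotically normal. The error of that approximation can be of order $(n\rho^2)^{-1/2}$, where $\rho$ is the smaller of the two mean resultant lengths. In this article, we construct randomized estimators whose studentized law is within $C\exp(-cn\rho^2)$ of the standard normal law in total variation. The bound holds for every sample size, with an estimated logistic propensity score, with no model for the outcome and without knowledge of $\rho$. The covariance exceeds that of the original estimators by an arbitrarily small fraction, and a consistent outcome regression brings it arbitrarily close to the efficiency bound. We also prove that the order $n\rho^2$ of the exponent is optimal, for the ADTE and for the ALTE, among all estimators with standard errors of the correct size.
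\end{abstract}

\section{Introduction}

\textit{Circular statistics} concerns observations such as compass bearings and times of day, which are summarized by the direction and the length of a mean resultant vector (Fisher, 1993). Both are nonlinear functions of a mean, so the accuracy of inference has received much attention. For instance, Fisher et al.\ (1996) developed pivotal bootstrap regions for directional data; Hotz et al.\ (2016) gave conservative finite-sample confidence sets for a circular mean; and Paindaveine and Verdebout (2017) showed that Wald procedures break down when the directional signal is weak.

Causal inference has recently reached outcomes of this kind. Kurisu et al.\ (2024) and Bhattacharjee et al.\ (2025) studied doubly robust estimation for outcomes in metric spaces. Wu (2025) introduced the ADTE and the ALTE. The main result there, Theorem 3.2, states that two inverse probability weighted (IPW) estimators of this pair are asymptotically normal under a fixed distribution. It gives no rate. General results give polynomial rates: the delta method has error of order $n^{-1/2}$ (Pinelis and Molzon, 2016), and Edgeworth corrections or bootstrap iteration reach higher fixed powers of $n^{-1/2}$ under smoothness conditions on the distribution (Abramovitch and Singh, 1985; Hall and Martin, 1988). Bias corrections extend the range of dimensions in which a normal limit holds (Su et al., 2023; Chang and Kuchibhotla, 2026), but they do not remove skewness. The intervals of Romano and Wolf (2000) for a bounded mean are efficient and valid in finite samples, but their guarantee bounds the coverage from one side only.

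In this article, we determine how accurate a normal approximation for the ADTE and ALTE can be. Let $\rho$ be the smaller of the two counterfactual mean lengths. We modify the IPW estimator so that its error, standardized by its reported covariance, is normal up to $C\exp(-cn\rho^2)$ in total variation. We then show that no estimator with standard errors of the correct size can have a worst-case error below $c\exp(-Cn\rho^2)$. For the original ALTE estimator the error can be of order $(n\rho^2)^{-1/2}$. We know of no earlier distribution-free exponential bound at nearly efficient variance, even for the mean of a bounded variable. It matters that the circle is bounded, since for unrestricted linear outcomes no such uniform statement is possible (Bahadur and Savage, 1956).

The construction borrows several simulation ideas. Our range reduction is a linear Bernoulli factory in the manner of Nacu and Peres (2005) and {\L}atuszy\'nski et al.\ (2011), written as a randomly truncated telescoping sum (Rhee and Glynn, 2015). Solving a nonlinear equation by a branching process goes back to McKean (1975). We also use the Poisson estimator of an exponential (Beskos et al., 2006) and, as in Lou et al.\ (2024), the positive part of a signed kernel. The main new ingredient is an explicit data-dependent kernel, (\ref{kernel}) below, which cancels all higher cumulants at once and has exponentially small negative mass. The lower bound is a quantitative relative of the smoothness argument of Hirano and Porter (2012).

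Section \ref{Sec2} gives the estimands and conditions. Section \ref{Sec3} constructs the estimators and states their properties. Section \ref{Sec4} compares them with the original estimators in an example, and Section \ref{Sec5} concludes. All proofs are in the Supporting Information.

\section{Treatment Effects for Circular Outcome}\label{Sec2}

\subsection{Circular Random Variables}

For a random angle $\Theta$, put $U\triangleq(\cos\Theta,\sin\Theta)^\top$. The vector $E(U)$ is the \textit{mean resultant vector}. Its norm is the \textit{mean length} and, if it is nonzero, its argument is the \textit{mean direction}. We do not require $\Theta$ to have a density. Differences of angles are taken in $(-\pi,\pi]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, $\preceq$ for the semidefinite order and $\mathcal L(\cdot)$ for the law of a random element.

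\subsection{Counterfactual Framework for Circular Outcomes}

We observe $n$ independent copies of $O=(A,\X,\Theta)$, where $A\in\{0,1\}$ is the treatment and $\X\in\mathbb R^{p+1}$ includes an intercept. For $a\in\{0,1\}$, the potential outcome $\Theta^{(a)}$ has mean resultant vector $\phi^{(a)}$, mean length $\rho^{(a)}$ and mean direction $\mu^{(a)}$. The ADTE and ALTE of Wu (2025) are
\[
\tau\triangleq\mu^{(1)}-\mu^{(0)},\qquad \xi\triangleq\rho^{(1)}-\rho^{(0)}.
\]
Let $\Delta\triangleq(\tau,\xi)^\top$, and let $\omega\in\mathbb R^4$ stack $\phi^{(1)}$ and $\phi^{(0)}$.

Put $\pi_a(\mathbf x;\eta)\triangleq\{1+e^{(1-2a)\mathbf x^\top\eta}\}^{-1}$ and $\vartheta\triangleq(\eta^\top,\omega^\top)^\top$. Fix any measurable \textit{working functions} $m_1,m_0$ from $\mathbb R^{p+1}$ to the closed unit disc, and define
\begin{equation}\label{psi}
\psi_a\triangleq m_a(\X)+\frac{1(A=a)}{\pi_a(\X;\eta)}\{U-m_a(\X)\}-\phi^{(a)},\qquad
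\Psi(O;\vartheta)\triangleq\begin{bmatrix}\X\{A-\pi_1(\X;\eta)\}\\ \psi_1\\ \psi_0\end{bmatrix}.
\end{equation}
This is the augmented estimating function of Robins et al.\ (1994). Let $V_{\rm eff}$ be the covariance of $(\psi_1^\top,\psi_0^\top)^\top$ at the true $\vartheta$ when $m_a$ equals $m_a^*(\X)\triangleq E(U\mid \X,A=a)$. It is the efficiency bound for $\omega$ (Hahn, 1998). Given $B\geq1$, let $\mathcal P$ be the class of distributions meeting the following conditions.
\begin{itemize}
\item[(C1)] $\Theta=\Theta^{(A)}$, and $A$ is independent of $(\Theta^{(1)},\Theta^{(0)})$ given $\X$.
\item[(C2)] $P(A=1\mid\X)=\pi_1(\X;\eta)$ for an unknown $\eta$ with $|\eta|\le B$.
\item[(C3)] $|\X|\le B$ and $E(\X\X^\top)\succeq B^{-1}I$.
\item[(C4)] $V_{\rm eff}\succeq B^{-1}I$.
\item[(C5)] $\rho\triangleq\min(\rho^{(1)},\rho^{(0)})>0$.
\end{itemize}
Conditions (C1)--(C3) are the model of Wu (2025) with its constants named. Condition (C4) permits studentization. It holds for some $B$ whenever the potential outcomes have conditional densities given $\X$. Condition (C5) only makes $\tau$ well defined, and $\rho$ may be arbitrarily small. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and $B$ and may change from line to line.

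At the true $\vartheta$, let $H\triangleq-E(\nabla_\vartheta\Psi)$ and let $V$ be the $\omega$-block of $H^{-1}E(\Psi\Psi^\top)H^{-\top}$. Let $u_a\triangleq\phi^{(a)}/\rho^{(a)}$, and let $t_a$ be $u_a$ rotated counterclockwise by a right angle. The Jacobian of $\omega\mapsto\Delta$ and the resulting covariance are
\begin{equation}\label{Sigma}
J\triangleq\begin{bmatrix}t_1^\top/\rho^{(1)}&-t_0^\top/\rho^{(0)}\\ u_1^\top&-u_0^\top\end{bmatrix},\qquad \Sigma\triangleq JVJ^\top .
\end{equation}
The choices $m_a=0$ and $m_a=\phi^{(a)}$ give the limiting covariances $\Sigma_{\rm HT}$ and $\Sigma_{\text{H\'ajek}}$ of the Horvitz--Thompson (HT) and H\'ajek estimators in Wu (2025).

\begin{lemma}\label{basic}
Under (C1)--(C5), the true $\vartheta$ is the only real zero of $E\{\Psi(O;\cdot)\}$, and $\|H\|+\|H^{-1}\|\le C$. Moreover, $V_{\rm eff}\preceq V\preceq CI$, with $V=V_{\rm eff}$ if $m_a=m_a^*$. For $\Lambda\triangleq{\rm diag}(\rho,1)$, we have $cI\preceq\Lambda\Sigma\Lambda\preceq CI$.
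\end{lemma}

\section{Methodology}\label{Sec3}

\subsection{Corrected Inverse Probability Weighted Estimators}\label{Sec3.1}

The estimator uses a small number $\delta>0$, the working functions, the bound on $|\X|$ and auxiliary random numbers. It reads the observations in order and uses each once. The plan is to produce bounded vectors whose mean is exactly the standardized error of a pilot estimate, and then to add a small noise that makes their sum normal.

\medskip\noindent\textit{Step 1: Pilot.}
On the first $\lceil\delta n\rceil$ observations, solve $\sum_i\Psi(O_i;\wt\vartheta)=0$. Let $\wt H,\wt V,\wt J,\wt\Sigma,\wt\Delta$ and $\wt\rho$ be the corresponding empirical and plug-in quantities at $\wt\vartheta$. Put
\[
\eps\triangleq\delta^2\min(1,\wt\rho).
\]

\medskip\noindent\textit{Step 2: Range reduction.}
The following subroutine takes independent copies of a variable $R_0\in[-1,1]$ with a small mean, and returns a small variable with the same mean. Randomly round each copy to $\pm1$, preserving its mean. For $j\ge0$, let $\bar R_j^{\,\circ}$ be the average of the first $n_j\triangleq2^j\lceil8/\eps^2\rceil$ signs. Let $j_1$ be the first $j$ with $|\bar R_j^{\,\circ}|\le2\eps$. Draw an independent integer $j_2\ge0$ with $P(j_2\ge j)=\exp(-2^j)$ for $j\ge1$, and put $j_*\triangleq\max(j_1,j_2)$. With $F$ denoting truncation to $[-4\eps,4\eps]$, return
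\begin{equation}\label{range}
R_0^*\triangleq F(\bar R_0^{\,\circ})+\sum_{j=1}^{j_*}
\frac{F(\bar R_j^{\,\circ})-E\{F(\bar R_{j-1}^{\,\circ})\mid\bar R_j^{\,\circ}\}}{P(j_*\ge j\mid\bar R_j^{\,\circ})}.
\end{equation}
Given their average, the signs are in uniformly random order. Hence (\ref{range}) involves no unknown quantity.

\medskip\noindent\textit{Step 3: Unbiased scores.}
For a fresh observation $O$, define the multilinear maps
\[
T_0\triangleq\wt H^{-1}\Psi(O;\wt\vartheta),\quad
T_1\triangleq I+\wt H^{-1}\nabla\Psi(O;\wt\vartheta),\quad
T_k\triangleq\frac{\wt H^{-1}\nabla^k\Psi(O;\wt\vartheta)}{k!}\quad(k\ge2).
\]
Let $b_0$ be the larger of $1$ and the supremum of the absolute entries of $T_0,T_1$ over $A\in\{0,1\}$, $|\X|\le B$, $|U|=1$ and $|m_a|\le1$. For $k=0,1$, obtain $T_k^*$ by applying Step 2 to each entry of $T_k/b_0$ and multiplying by $b_0$. For $k\ge2$, put $T_k^*\triangleq T_k$.

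Let $w_k\triangleq3\cdot4^{-k-1}$ for $k\geq 0$. A vector $D$ is generated recursively. Draw $\kappa$ with $P(\kappa=k)=w_k$, generate $T_\kappa^*$ and $\kappa$ copies $D_1,\dots,D_\kappa$ of $D$ independently, and return
\begin{equation}\label{tree}
D\triangleq w_\kappa^{-1}\,T_\kappa^*[D_1,\dots,D_\kappa].
\end{equation}
The recursion ends almost surely because $E(\kappa)=1/3$.

Let $f$ be the map $\vartheta\mapsto\Delta$, with the angle continued smoothly from $f(\wt\vartheta)=\wt\Delta$, and put $G_k\triangleq\wt\Sigma^{-1/2}\nabla^kf(\wt\vartheta)/k!$. With fresh ingredients as in (\ref{tree}), define
\[
Z\triangleq1(\kappa\ge1)\,w_\kappa^{-1}\{G_1T_\kappa^*+1(\kappa\ge2)G_\kappa\}[D_1,\dots,D_\kappa].
\]
Let $q\triangleq\delta^2\eps^2$ and $\iota\sim\text{Bernoulli}(q)$. With $T_0$, $\iota$ and $Z$ independent, the corrected score is
\begin{equation}\label{score}
Y\triangleq G_1T_0+\iota Z/q .
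\end{equation}
The costly vector $Z$ is generated only when $\iota=1$.

\medskip\noindent\textit{Step 4: Normalizing noise.}
Put $M\triangleq(1-5\delta)n$. Draw independent Poisson variables $N$ and $N'$ with means $M$ and $\delta M$, and then independent copies $Y_1,\dots,Y_N,Y_1',\dots,Y_{N'}'$ of $Y$. Let $S\triangleq\sum_{i\le N}Y_i$ and $b(w)\triangleq e^w-1-w$. For $z\in\mathbb C^2$, define
\begin{equation}\label{kernel}
\cK(z)\triangleq\exp\Big\{\frac{(1+\delta)M}{2}z^\top z\Big\}\prod_{j=1}^{N'}\Big\{1-\frac{b(z^\top Y_j')}{\delta}\Big\}.
\end{equation}
Expanding the product shows that $\cK(z)=\int_{\mathbb R^2} e^{z^\top x}k(x)\,dx$, where $k$ is a finite real combination of translated derivatives of a normal density. In particular, $\int k=1$. Draw $\zeta$ from the density proportional to $\max(k,0)$. The proposed estimator and its reported covariance are
\begin{equation}\label{estimator}
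\wh\Delta\triangleq\wt\Delta+\wt\Sigma^{1/2}\,\frac{S+\zeta}{M},\qquad
\wh\Sigma\triangleq\frac{1+\delta}{1-5\delta}\,\wt\Sigma .
\end{equation}
If a pilot quantity or a required inverse does not exist, we return $(\wh\Delta,\wh\Sigma)=(0,I)$. If the observations run out, we return $\wh\Delta=\wt\Delta$ and keep $\wh\Sigma$.

\subsection{Theoretical Results}

We first state the properties of Steps 2 and 4. They do not depend on the causal model, and their constants are absolute.

\begin{lemma}\label{rangelemma}
Let $0<\eps\le1$, $|R_0|\le1$ and $|E(R_0)|\le\eps$. Then $E(R_0^*)=E(R_0)$ and $|R_0^*|\le7\eps$. The number $n_{j_*}$ of copies used satisfies $E\exp(c\eps^2n_{j_*})\le2$.
\end{lemma}

\begin{theorem}\label{mean}
Let $0<\delta\le1$ and $M>0$. Let $Y$ be any random vector in $\mathbb R^2$ with mean $g$ such that $|Y|\le R$ and $\|E(YY^\top)-I\|\le\delta/100$. Then $S$ and $\zeta$ of Step 4 satisfy
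\[
\TV\big\{\mathcal L(S+\zeta),\ {\rm N}(Mg,(1+\delta)MI)\big\}\le C\exp(-c\delta^4M/R^2).
\]
\end{theorem}

Theorem \ref{mean} needs no smoothness of the law of $Y$. Applying it to (\ref{score}) gives our main result.

\begin{theorem}\label{main}
There are $\delta_0,c,C>0$, depending only on $p$ and $B$, with the following property. Let $W\triangleq n^{1/2}\wh\Sigma^{-1/2}(\wh\Delta-\Delta)$ and $e_n\triangleq C\exp(-c\delta^8n\rho^2)$. Under (C1)--(C5), for all working functions, all $n\geq1$ and all $0<\delta\le\delta_0$,
\begin{itemize}
\item[(i)] $\TV\big\{\mathcal L(W,\wh\Sigma),\ {\rm N}(0,I_2)\otimes\mathcal L(\wh\Sigma)\big\}\le e_n$;
\item[(ii)] $P\big\{\Sigma\preceq\wh\Sigma\preceq(1+7\delta)\Sigma\big\}\ge1-e_n$.
\end{itemize}
\end{theorem}

By (i), the Wald ellipse for $\Delta$ and the Wald intervals for $\tau$ and $\xi$ have coverage within $e_n$ of the nominal value, at every level. Since the normal distribution function satisfies $1-\Phi(x)\ge ce^{-x^2}$, normal tail probabilities also have exponentially small \textit{relative} error for $0\le x\le c\delta^4n^{1/2}\rho$.

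The constants do not depend on the working functions. These may therefore be fitted on separate observations by any method, and Theorem \ref{main} holds conditionally on the fit. Letting $\delta$ decrease recovers the limit laws of Wu (2025) and gives an efficient version.

\begin{corollary}\label{limit}
Fix a distribution in $\mathcal P$, and let $\delta\to0$ with $n\delta^8\to\infty$. Fit the working functions on $o(n)$ observations, and compute (\ref{estimator}) from the others. Suppose the fits converge in $L^2$, in probability, to fixed functions $\bar m_a$. Then
\[
n^{1/2}(\wh\Delta-\Delta)=n^{-1/2}\sum_{i=1}^n\nabla f(\vartheta)H^{-1}\Psi(O_i;\vartheta)+o_P(1)\overset{d}{\longrightarrow}{\rm N}(0,\Sigma),
\]
with $\Psi$, $H$ and $\Sigma$ evaluated at $\bar m_a$. For $\bar m_a=0$, $\phi^{(a)}$ and $m_a^*$, the matrix $\Sigma$ is $\Sigma_{\rm HT}$, $\Sigma_{\textup{H\'ajek}}$ and the efficiency bound $JV_{\rm eff}J^\top$, respectively.
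\end{corollary}

In the first two cases, $\wh\Delta$ has the same influence function as the corresponding estimator of Wu (2025), so the two differ by $o_P(n^{-1/2})$. With $\delta=1/\log n$, for example, the error in Theorem \ref{main} is still smaller than every power of $n$.

Finally, we show that the exponent has the best possible order. Any estimator becomes nearly normal after adding an enormous normal noise, so the standard error must be restricted. Fix $K>1$, the working functions and $j\in\{1,2\}$, where $\Delta_1=\tau$ and $\Delta_2=\xi$. For any possibly randomized estimator $\check\Delta_j$ and any statistic $\check s>0$, put
\[
{\rm err}(P)\triangleq\sup_x\Big|P\Big\{\frac{n^{1/2}(\check\Delta_j-\Delta_j)}{\check s}\le x\Big\}-\Phi(x)\Big|+P\big(\check s>K\Sigma_{jj}^{1/2}\big).
\]

\begin{theorem}\label{lower}
Let $B\ge\max\{2,(p+1)^{1/2}\}$. There are $c,C>0$, depending only on $p$, $B$ and $K$, such that for $j=1,2$, all $n\ge C$ and all $0<r\le1/20$,
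\[
c\exp(-Cnr^2)\ \le\ \inf_{\check\Delta_j,\,\check s}\ \ \sup_{P\in\mathcal P:\ \rho\ge r}{\rm err}(P)\ \le\ C\exp(-cnr^2).
\]
\end{theorem}

Thus a uniform normal approximation is possible if and only if $nr^2\to\infty$. Any prescribed polynomial accuracy in $n$ is attainable once $r^2$ exceeds a large multiple of $(\log n)/n$, and is unattainable below a small multiple.

\section{Comparison in an Example}\label{Sec4}

Let $P_{v_1,v_0}$ be the following distribution, for $|v_1|,|v_0|\le1/4$. The non-constant covariates are independent fair signs and $A$ is a fair coin. The outcome $\Theta^{(a)}$ has the cardioid density $(1+2v_a\cos\theta)/(2\pi)$. All these variables are independent. Then $\phi^{(a)}=(v_a,0)^\top$ and $V_{\rm eff}={\rm diag}(1-2v_1^2,1,1-2v_0^2,1)$. Hence $P_{v_1,v_0}\in\mathcal P$ when $v_1v_0\ne0$ and $B$ is as in Theorem \ref{lower}.

For $p=0$, the HT and H\'ajek estimators of the ALTE coincide. Both equal the difference $\wh\xi_{\rm IPW}$ between the sample mean lengths of the two groups.

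\begin{proposition}\label{plugin}
Let $p=0$. There are absolute constants $c,C>0$ such that, for $Cn^{-1/2}\le r\le c$,
\[
P_{r,1/4}\big(\wh\xi_{\rm IPW}\le\xi\big)\le\tfrac12-c\,(nr^2)^{-1/2}.
\]
\end{proposition}

Here $\rho=r$. Whatever standard error is attached to $\wh\xi_{\rm IPW}$, its normal approximation is therefore wrong by at least $c(n\rho^2)^{-1/2}$. This shows that Theorem \ref{main} cannot hold without modifying the estimator.

\section{Summary}\label{Sec5}

We have strengthened the asymptotic normality of ADTE and ALTE estimators to a finite-sample statement in total variation. The error is exponentially small in $n\rho^2$, this order is optimal for both effects, and the cost in variance is arbitrarily small.

The result has limits. The estimator is randomized, although Corollary \ref{limit} shows that the randomization vanishes to first order. The number of covariates is fixed, and the propensity model must be correct. We have not optimized the constants or the power $\delta^8$, and we make no claim about numerical performance at moderate sample sizes.

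\section*{References}

\refmark Abramovitch, L. and Singh, K. (1985). Edgeworth corrected pivotal statistics and the bootstrap. \textit{Annals of Statistics}, 13, 116--132.

\refmark Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

\refmark Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \textit{Journal of Statistical Planning and Inference}, 113, 385--402.

\refmark Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \textit{Journal of the Royal Statistical Society Series B}, 68, 333--382.

\refmark Bhattacharjee, S., Li, B., Wu, X. and Xue, L. (2025). Doubly robust estimation of causal effects for random object outcomes with continuous treatments. arXiv:2506.22754.

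\refmark Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\refmark Fisher, N. I. (1993). \textit{Statistical Analysis of Circular Data}. Cambridge University Press.

\refmark Fisher, N. I., Hall, P., Jing, B.-Y. and Wood, A. T. A. (1996). Improved pivotal methods for constructing confidence regions with directional data. \textit{Journal of the American Statistical Association}, 91, 1062--1070.

\refmark Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica}, 66, 315--331.

\refmark Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \textit{Biometrika}, 75, 661--671.

\refmark Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \textit{Econometrica}, 80, 1769--1790.

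\refmark Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58, 13--30.

\refmark Hotz, T., Kelma, F. and Wieditz, J. (2016). Non-asymptotic confidence sets for circular means. \textit{Entropy}, 18, 375.

\refmark Kurisu, D., Zhou, Y., Otsu, T. and M\"uller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.

\refmark {\L}atuszy\'nski, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. \textit{Random Structures and Algorithms}, 38, 441--452.

\refmark Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

\refmark McKean, H. P. (1975). Application of Brownian motion to the equation of Kolmogorov--Petrovskii--Piskunov. \textit{Communications on Pure and Applied Mathematics}, 28, 323--331.

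\refmark Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \textit{Annals of Applied Probability}, 15, 93--115.

\refmark Paindaveine, D. and Verdebout, T. (2017). Inference on the mode of weak directional signals: a Le Cam perspective on hypothesis testing near singularities. \textit{Annals of Statistics}, 45, 800--832.

\refmark Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \textit{Electronic Journal of Statistics}, 10, 1001--1063.

\refmark Ransford, T. (1995). \textit{Potential Theory in the Complex Plane}. Cambridge University Press.

\refmark Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \textit{Operations Research}, 63, 1026--1043.

\refmark Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{Journal of the American Statistical Association}, 89, 846--866.

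\refmark Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \textit{Annals of Statistics}, 28, 756--778.

\refmark Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

\refmark Wu, K.-H. (2025). Causal inference for circular data. arXiv:2507.19889.

\clearpage
\begin{center}
{\Large\bf Supporting Information}
\end{center}
\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{basic}}

The first block of $E(\Psi)$ is the gradient of the expected logistic log-likelihood, which is strictly concave by (C3). Its only zero is therefore the true $\eta$. At that $\eta$, (C1) and (C2) show that the remaining blocks vanish only at the true $\omega$. The matrix $H$ is bounded and block lower triangular, with diagonal blocks $E(\pi_1\pi_0\X\X^\top)\succeq cI$ and $I_4$. Hence $H^{-1}$ and $V$ are bounded.

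Let $\psi^*$ be $(\psi_1^\top,\psi_0^\top)^\top$ computed with $m_a^*$. The $\omega$-block of $H^{-1}\Psi$ has the form $\psi^*+(A-\pi_1)h(\X)$ for a bounded function $h$. The two terms are uncorrelated, because $E(\psi^*\mid A,\X)$ depends only on $\X$. Thus $V\succeq V_{\rm eff}$. If $m_a=m_a^*$, the off-diagonal block of $H$ vanishes and $h=0$. Finally, the rows of $\Lambda J$ are orthogonal and have squared norms in $[1,2]$. Together with (C4), this gives the last claim. \hfill$\square$

\section{Proof of Lemma \ref{rangelemma}}

Abbreviate $\bar R_j^{\,\circ}$ to $x_j$. An average of $m$ signs, drawn with or without replacement, deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$ (Hoeffding, 1963). Hence, for $i<j$,
\begin{equation}\label{hoef}
P\{|x_i-E(R_0)|>\eps\}\le2e^{-4\cdot2^i},\qquad P(|x_i-x_j|>\eps\mid x_j)\le2e^{-4\cdot2^i}.
\end{equation}
Let $d_j$ and $q_j$ be the numerator and denominator of the $j$th summand in (\ref{range}).

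If $|x_j|>3\eps$, a union bound in (\ref{hoef}) shows that $|x_i|>2\eps$ for all $i<j$ with conditional probability at least $1/2$. So $q_j\ge1/2$. Also,
\[
|d_j|\le E(|x_{j-1}-x_j|\mid x_j)\le n_{j-1}^{-1/2}\le\eps2^{-j/2}/2 .
\]
If $|x_j|\le3\eps$, then $F(x_j)=x_j=E(x_{j-1}\mid x_j)$, and therefore
\[
|d_j|\le E\{(|x_{j-1}-x_j|-\eps)_+\mid x_j\}\le\int_\eps^\infty2e^{-n_{j-1}t^2/2}dt\le\eps e^{-2\cdot2^j},
\]
while $q_j\ge P(j_2\ge j)=e^{-2^j}$. In both cases $|d_j/q_j|\le\eps2^{-j/2}$, which gives $|R_0^*|\le7\eps$.

Conditioning on $x_j$ gives $E\{1(j_*\ge j)d_j/q_j\}=EF(x_j)-EF(x_{j-1})$. The series converges absolutely, so $E(R_0^*)=\lim_jEF(x_j)=E(R_0)$. Lastly, (\ref{hoef}) gives $P(j_*\ge j)\le3e^{-2^j}$ for $j\ge1$, and $\eps^2n_j\le9\cdot2^j$. The exponential moment bound follows. \hfill$\square$

\section{Proof of Theorem \ref{mean}}

Let $c_1$ be a small absolute constant, and put
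\[
\sigma^2\triangleq\delta M,\qquad r_1\triangleq c_1\delta/R,\qquad r_2\triangleq\delta^{1/2}r_1/10,\qquad L\triangleq\sigma^2r_2^2 .
\]
Then $L$ is a constant multiple of $\delta^4M/R^2$, and $\sigma^2r_1^2=100L/\delta$. We must prove the bound $Ce^{-cL}$, so we may assume $L\ge1$.

\proofpart{Part 1: Bounds on the transform.}
Let $Q\triangleq(\delta M)^{-1}\sum_jY_j'Y_j'^\top$ and $\mathcal G\triangleq\{\|Q-I\|\le\delta/50\}$. Each entry $y$ of $YY^\top$ has $|y|\le R^2$ and $E(y^2)\le2R^2$. Its centered Poisson sum has log moment generating function $\delta M\,E\{b(ty)\}\le2\delta MR^2t^2$ for $|t|\le R^{-2}$. Chernoff's bound at deviation $\delta^2M/200$ gives
\begin{equation}\label{Gc}
P(\mathcal G^c)\le C\exp(-c\delta^3M/R^2)\le Ce^{-cL/\delta}.
\end{equation}

We work on $\mathcal G$ until the end of Part 2. For complex $|w|\le c_1\delta$, the function $l(w)\triangleq\log\{1-b(w)/\delta\}$ is holomorphic, and
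\[
l''(w)=-\frac{e^w}{\delta-b(w)}-\frac{(e^w-1)^2}{\{\delta-b(w)\}^2},\qquad |l''(w)+\delta^{-1}|\le Cc_1 .
\]
Thus, for $|z|\le r_1$, the Hessian of $\log\cK$ is within $Cc_1\delta M$ of $(1+\delta)MI-MQ$. For small $c_1$,
\begin{equation}\label{hess}
\|\nabla^2\log\cK(z)-\sigma^2I\|\le\sigma^2/20\qquad(z\in\mathbb C^2,\ |z|\le r_1).
\end{equation}
Both $\log\cK$ and its gradient vanish at $0$. So $1\le\cK(a)\le e^{0.525L}$ for real $|a|\le r_2$.

For every complex $w$, we have $|1-b(w)/\delta|\le\exp\{e^{|{\rm Re}\,w|}|w|^2/(2\delta)\}$. Take $c_1$ so small that $e^{c_1\delta}(1+\delta/50)\le1+\delta/10$. Then, for real $a,s$ with $|a|\le r_2$,
\begin{equation}\label{global}
|\cK(a+is)|\le\exp(2M|a|^2-0.45\sigma^2|s|^2).
\end{equation}
If also $|s|\ge r_1/2$, then $2M|a|^2\le0.08\sigma^2|s|^2$, and so
\begin{equation}\label{far}
|\cK(a+is)|/\cK(a)\le e^{-\sigma^2|s|^2/3}.
\end{equation}
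If instead $|s|\le r_1/2$, Taylor's formula and (\ref{hess}) give
\begin{equation}\label{near}
\frac{\cK(a+is)}{\cK(a)}=\exp\Big\{is^\top\nabla\log\cK(a)-\frac{\sigma^2|s|^2}{2}+\epsilon(s)\Big\},\qquad|\epsilon(s)|\le\frac{\sigma^2|s|^2}{40}.
\end{equation}

\proofpart{Part 2: The kernel is almost positive.}
For every real $a$, Fourier inversion gives
\begin{equation}\label{inv}
k(x)=\frac{e^{-a^\top x}\cK(a)}{(2\pi)^2}\int_{\mathbb R^2}e^{-is^\top x}\frac{\cK(a+is)}{\cK(a)}\,ds .
\end{equation}
Suppose $|x|\le0.9\sigma^2r_2$. By (\ref{hess}), the function $\log\cK(a)-a^\top x$ has a positive outward derivative on $|a|=r_2$. It therefore has an interior minimizer $a$, at which $\nabla\log\cK(a)=x$. For this $a$, (\ref{far}) and (\ref{near}) show that the integral in (\ref{inv}) differs from $\int e^{-\sigma^2|s|^2/2}ds=2\pi/\sigma^2$ by at most
\[
\int e^{-\sigma^2|s|^2/2}\big(e^{\sigma^2|s|^2/40}-1\big)ds+2\int_{|s|>r_1/2}e^{-\sigma^2|s|^2/3}ds
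=\frac{2\pi}{\sigma^2}\Big(\frac1{19}+3e^{-\sigma^2r_1^2/12}\Big).
\]
This is less than $2\pi/\sigma^2$, since $\sigma^2r_1^2\ge100$. As $k$ is real, $k(x)>0$.

For $|x|>0.9\sigma^2r_2$, choose $a=r_2x/|x|$. Then (\ref{far})--(\ref{inv}) give $|k(x)|\le C\sigma^{-2}\exp(0.525L-r_2|x|)$. Integrating in polar coordinates yields
\begin{equation}\label{neg}
\int\max(-k,0)\le C(1+L^{-1})e^{-0.375L}\le Ce^{-L/3}\triangleq\beta .
\end{equation}

\proofpart{Part 3: Comparison with the normal density.}
Let $\gamma$ be the density of ${\rm N}(Mg,(1+\delta)MI)$, and let $h(x)\triangleq E\{k(x-S)1_{\mathcal G}\}$. The product formula for Poisson samples gives
\begin{align*}
E(e^{is^\top S})&=\exp\big[iMs^\top g+M\,E\{b(is^\top Y)\}\big],\\
E\{\cK(is)\}&=\exp\big[-(1+\delta)M|s|^2/2-M\,E\{b(is^\top Y)\}\big].
\end{align*}
Their product is exactly the Fourier transform $\wh\gamma(s)$. Since $S$ is independent of $(\cK,\mathcal G)$, we get $|\wh h(s)-\wh\gamma(s)|\le E\{|\cK(is)|1_{\mathcal G^c}\}$. Using $|b(it)|\le t^2/2$, we have for $|s|\le r_1$
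\[
E|\cK(is)|^2\le\exp\Big[-(1+\delta)M|s|^2+M\,E\{(s^\top Y)^2\}\Big(1+\frac{R^2r_1^2}{4\delta}\Big)\Big]\le e^{-\sigma^2|s|^2/2}.
\]
So $|\wh h-\wh\gamma|\le P(\mathcal G^c)^{1/2}e^{-\sigma^2|s|^2/4}$ on this disc. Outside it, (\ref{global}) with $a=0$ gives $|\wh h|+|\wh\gamma|\le2e^{-0.45\sigma^2|s|^2}$. By (\ref{Gc}) and Fourier inversion,
\[
\sup_x|h(x)-\gamma(x)|\le C\sigma^{-2}e^{-cL/\delta}.
\]

By (\ref{neg}), the density of $S+\zeta$ is at least $\max(h,0)/(1+\beta)$. The total variation distance is therefore at most $\beta+\int\min(\gamma,|h-\gamma|)$. The disc $|x-Mg|^2\le ML$ contributes at most $C(L/\delta)e^{-cL/\delta}$ to this integral, and its complement contributes at most $e^{-L/4}$. The total is at most $Ce^{-cL}$. \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{mainproof}

We may assume $\delta n\ge1$, since otherwise $e_n\geq1$ for a suitable $C$. In Parts 1--3 we supply the procedure with an infinite sequence of observations.

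\proofpart{Part 1: The pilot.}
The logistic function is holomorphic and bounded on $|{\rm Im}\,w|\le1$. Hence $\Psi(O;\cdot)$ is holomorphic and bounded by $C$ on the complex ball of radius $1/B$ around any real point within distance $1$ of $\vartheta$.

Let $0<t\le c$, and let $c'$ be a small constant. By Hoeffding's inequality, the pilot averages of $\Psi$, $\nabla\Psi$ and $\Psi\Psi^\top$ at $\vartheta$ are within $c't$ of their means, except with probability $C\exp(-c\delta nt^2)$. The concave average log-likelihood then has gradient at most $c't$ at $\eta$, and Hessian $\preceq-cI$ on a ball of fixed radius around $\eta$. It thus has a unique maximizer, within $Cc't$ of $\eta$. Lipschitz continuity and Lemma \ref{basic} give
\[
|\wt\vartheta-\vartheta|+\|\wt H-H\|+\|\wt V-V\|\le t .
\]
Let $\mathcal E$ be this event for $t=c_2\delta^2\rho$, with $c_2$ a small constant. Then $P(\mathcal E^c)\le C\exp(-c\delta^5n\rho^2)$.

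On $\mathcal E$, we have $\delta^2\rho/2\le\eps\le2\delta^2\rho$ and $\|\Lambda(\wt J-J)\|\le Ct/\rho$. So $\|\Lambda(\wt\Sigma-\Sigma)\Lambda\|\le C\delta^2$, and Lemma \ref{basic} gives
\begin{equation}\label{Sclose}
(1-C\delta^2)\Sigma\preceq\wt\Sigma\preceq(1+C\delta^2)\Sigma,\qquad\|\wt\Sigma^{-1/2}\Lambda^{-1}\|\le C .
\end{equation}
Since $(1+\delta)/(1-5\delta)=1+6\delta+O(\delta^2)$, result (ii) follows. From now on we condition on a pilot in $\mathcal E$.

\proofpart{Part 2: The scores are unbiased and bounded.}
Cauchy's estimates give $\|T_k\|\le C^{k+1}$, and $b_0\le C$. With $\bar T_k\triangleq E(T_k)$, we have for real $|d|\le c$
\begin{equation}\label{fixed}
\sum_{k\ge0}\bar T_k[d,\dots,d]=d+\wt H^{-1}E\{\Psi(O;\wt\vartheta+d)\}.
\end{equation}
The entries of $\bar T_0$ and $\bar T_1$ are at most $Ct$ in absolute value, and $Ct\le\eps$ for small $c_2$. By Lemma \ref{rangelemma}, $E(T_k^*)=\bar T_k$ for all $k$, and $\|T_0^*\|,\|T_1^*\|\le C_1\eps$ for a constant $C_1$.

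We claim that $|D|\le2C_1\eps$. Suppose this holds for $D_1,\dots,D_\kappa$ in (\ref{tree}). Then $|D|$ is at most $4C_1\eps/3$ if $\kappa=0$, at most $C\eps^2$ if $\kappa=1$, and at most $C(C\eps)^\kappa$ if $\kappa\ge2$. Each bound is at most $2C_1\eps$ for small $\delta_0$. The claim follows by induction over the finite recursion tree.

Let $d\triangleq E(D)$. Independence and multilinearity in (\ref{tree}) give $d=\sum_k\bar T_k[d,\dots,d]$. By (\ref{fixed}), $\wt\vartheta+d$ is a zero of $E(\Psi)$. Lemma \ref{basic} then gives $d=\vartheta-\wt\vartheta$.

We next bound $G_k$. For $\phi=(\phi_1,\phi_2)^\top$, write $z_\pm=\phi_1\pm i\phi_2$. The length of $\phi$ is $(z_+z_-)^{1/2}$ and its direction is $(\log z_+-\log z_-)/(2i)$. Both extend holomorphically to the complex ball of radius $\wt\rho^{(a)}/4$ around $\wt\phi^{(a)}$. Their increments there are bounded by $C\wt\rho^{(a)}$ and $C$, respectively. Cauchy's estimates and (\ref{Sclose}) give
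\[
\|G_k\|\le C^k\rho^{1-k}\qquad(k\ge1).
\]
Since $\eps/\rho\le2\delta^2$, it follows that $|Z|\le C\eps^2/\rho\le C\delta^2\eps$. Moreover,
\begin{align*}
E(Y)&=G_1\sum_{k\ge0}\bar T_k[d,\dots,d]+\sum_{k\ge2}G_k[d,\dots,d]\\
&=\sum_{k\ge1}G_k[d,\dots,d]=\wt\Sigma^{-1/2}\{f(\vartheta)-f(\wt\vartheta)\}\triangleq g .
\end{align*}

The correction in (\ref{score}) satisfies $|\iota Z/q|\le C/\eps$ and $E|\iota Z/q|^2\le C\delta^2$. It is independent of $G_1T_0$, and both terms have means of norm at most $C\eps$. The $\omega$-block of $E(T_0T_0^\top)$ is within $C\eps$ of $\wt V$, so the second moment matrix of $G_1T_0$ is within $C\eps$ of $I$. Therefore
\[
|Y|\le C/\eps,\qquad\|E(YY^\top)-I\|\le C\delta^2\le\delta/100 .
\]
Theorem \ref{mean} now shows that $W_0\triangleq\{(1+\delta)M\}^{-1/2}(S+\zeta-Mg)$ satisfies
\begin{equation}\label{W0}
\TV\{\mathcal L(W_0),{\rm N}(0,I_2)\}\le C\exp(-c\delta^4n\eps^2)\le C\exp(-c\delta^8n\rho^2).
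\end{equation}

\proofpart{Part 3: The sample suffices.}
Let $\nu$ be the number of vertices in the recursion tree of $Z$. For independent copies $\kappa_i$ of $\kappa$, the equality $E(2^\kappa)=3/2$ gives
\[
P(\nu>m)\le P(\kappa_1+\dots+\kappa_m\ge m)\le(3/4)^m .
\]
Given the tree, the vertices use independent numbers of observations. By Lemma \ref{rangelemma}, each such number $n_v$ satisfies $E\exp(c\eps^2n_v)\le2$. Let $n_Z$ be their sum. Jensen's inequality gives $E\exp(uc\eps^2n_Z)\le E(2^{u\nu})$ for $0<u\le1$, and the right side is at most $2$ for a small constant $u$. After decreasing $c$, we thus have $E\exp(c\eps^2n_Z)\le2$.

The number of vectors $Z$ generated in Step 4 is Poisson with mean $(1+\delta)Mq\le n\delta^2\eps^2$. By Chernoff's bound, they use more than $\delta n$ observations with probability at most
\[
\exp(n\delta^2\eps^2-c\delta n\eps^2)\le\exp(-c\delta n\eps^2/2).
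\]
Also, $N+N'\le(1-3\delta)n$ except with probability $e^{-c\delta^2n}$, and the pilot uses at most $2\delta n$ observations. Hence the procedure needs more than $n$ observations with probability at most $C\exp(-c\delta^5n\rho^2)$.

\proofpart{Part 4: Conclusion.}
If the sample suffices, (\ref{estimator}) gives $\wh\Delta-f(\vartheta)=n^{-1/2}\wh\Sigma^{1/2}W_0$. The vector $f(\vartheta)$ equals $\Delta$ up to a multiple of $2\pi$ in its first coordinate. So $W=W_0$ unless the first coordinate of $n^{-1/2}\wh\Sigma^{1/2}W_0$ leaves $(-\pi,\pi]$. Since $\wh\Sigma_{11}\le C/\rho^2$, this has probability at most $2e^{-cn\rho^2}$ plus the bound in (\ref{W0}).

Given any pilot in $\mathcal E$, the law of $W$ is therefore within $C\exp(-c\delta^8n\rho^2)$ of ${\rm N}(0,I_2)$. The matrix $\wh\Sigma$ is a function of the pilot, so averaging over the pilot proves (i). \hfill$\square$

\section{Proof of Corollary \ref{limit}}

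Use the infinite sequence of Appendix \ref{mainproof}, and condition on the fitted working functions and a pilot in $\mathcal E$. We have
\[
S-Mg=\sum_{i\le N}(Y_i-g)+(N-M)g .
\]
The last term has variance $O(n\eps^2)$, because $|g|\le C\eps$. The centered corrections $\iota Z/q$ contribute variance $O(n\delta^2)$. Both are $o(n)$.

What remains is the sum of $G_1(T_0-\bar T_0)$ over the $N$ observations that supply the first term of (\ref{score}) to $S$. Whether an observation is one of these is decided before it is read. With probability tending to one, they are all among the first $n$ observations and omit only $o(n)$ of them. The omitted terms after the pilot form a martingale with predictable variation $o_P(n)$, so their sum is $o_P(n^{1/2})$. Furthermore, $G_1(T_0-\bar T_0)$ converges in $L^2$, in probability, to $\ell\triangleq\Sigma^{-1/2}\nabla f(\vartheta)H^{-1}\Psi(O;\vartheta)$. The fitting and pilot samples have size $o(n)$, so
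\[
M^{-1/2}(S-Mg)=n^{-1/2}\sum_{i=1}^n\ell(O_i)+o_P(1).
\]

The conditional characteristic function of $M^{-1/2}(S-Mg)$ is $\exp[M\,E\{b(is^\top Y/M^{1/2})\}]$. It tends to $e^{-|s|^2/2}$, since $E(YY^\top)\to I$ and $|Y|\le C/\eps=o(M^{1/2})$. By (\ref{W0}), that of $M^{-1/2}(S+\zeta-Mg)$ has the same limit. As $S$ and $\zeta$ are conditionally independent, $M^{-1/2}\zeta\to0$ in probability. Substituting into (\ref{estimator}) proves the expansion. The three covariances were identified in Section \ref{Sec2}. \hfill$\square$

\section{Proof of Theorem \ref{lower}}

For the upper bound, use Theorem \ref{main} with $\check s=\wh\Sigma_{jj}^{1/2}$ and a fixed $\delta\le\delta_0$ such that $1+7\delta\le K^2$. The studentized coordinate is the inner product of $W$ with a unit vector determined by $\wh\Sigma$. Hence ${\rm err}(P)\le2e_n$.

For the lower bound, it suffices to treat $nr^2\ge C_2$, where $C_2$ is a large constant. Indeed, for smaller $r$ the class contains the one with $r=(C_2/n)^{1/2}$, and this value is at most $1/20$ for large $n$.

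Fix an estimator, and let $e_*$ be its supremum of ${\rm err}$. We may assume $e_*\le0.1$. In the notation of Section \ref{Sec4}, put $P_x\triangleq P_{x+r,\,x-r}$. Then
\[
\Delta=(0,2r)^\top\ \text{ for }x\in[2r,3r],\qquad\Delta=(\pi,0)^\top\ \text{ for }x=0,
\]
and all these distributions belong to $\mathcal P$ with $\rho\ge r$. Let $\Delta^+\triangleq(0,2r)^\top$, and define
\[
\mathcal A\triangleq\{n^{1/2}|\check\Delta_j-\Delta_j^+|\le\check s\},\qquad h(x)\triangleq P_x(\mathcal A)-\{2\Phi(1)-1\}.
\]
Then $|h|\le2e_*$ on $[2r,3r]$.

Under $P_0$, Lemma \ref{basic} gives $|\Delta_j^+-\Delta_j|/\Sigma_{jj}^{1/2}\ge cr$ for both $j$. On $\mathcal A\cap\{\check s\le K\Sigma_{jj}^{1/2}\}$, the absolute studentized error is therefore at least $cn^{1/2}r/K-1\ge2$. Thus $P_0(\mathcal A)\le2\Phi(-2)+3e_*\le0.35$, and so $|h(0)|\ge0.3$.

The density of one observation is affine in $x$, so $h$ is a polynomial. For complex $|z|\le4r$, the number $1+2(z\pm r)\cos\theta$ has real part at least $1/2$. Its modulus therefore exceeds its real part by at most $4({\rm Im}\,z)^2\cos^2\theta$. Averaging over $\theta$ and multiplying over the observations gives $|h(z)|\le2\exp(32nr^2)$.

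The two-constants theorem (Ransford, 1995, Section 4.3) says that a holomorphic function bounded by $M_1$ on $|z|\le4$ and by $M_0$ on $[2,3]$ is bounded at $0$ by $M_0^{\alpha}M_1^{1-\alpha}$. Here $\alpha\in(0,1)$ is an absolute constant, the harmonic measure of the slit $[2,3]$ seen from $0$. Applied to $z\mapsto h(rz)$, it gives
\[
0.3\le(2e_*)^{\alpha}\{2\exp(32nr^2)\}^{1-\alpha}.
\]
Hence $e_*\ge c\exp(-Cnr^2)$. \hfill$\square$

\section{Proof of Proposition \ref{plugin}}

Condition on the treatments. Both group sizes lie in $[n/3,2n/3]$, except with probability $2e^{-cn}$. Put $v_1=r$, $v_0=1/4$ and $\lambda_a=n^{1/2}v_a$. Let $W_a$ be $n^{1/2}$ times the error of the sample mean length in group $a$. The event of interest is $\{W_1\le W_0\}$, and $W_1,W_0$ are independent.

For independent identically distributed vectors in $\mathbb R^2$, the normal approximation over convex sets has error at most an absolute constant times the standardized third absolute moment, divided by the square root of the sample size (Bentkus, 2003). Apply this to discs in each group. At a cost of $Cn^{-1/2}$, we may replace $W_a$ by
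\[
\{(\lambda_a+Z_{a1})^2+Z_{a2}^2\}^{1/2}-\lambda_a ,
\]
where the four variables $Z_{ak}$ are independent centered normals with variances in $[1/2,3/2]$.

Let $r\le1/20$, so that $\lambda_0\ge5\lambda_1$. As $\lambda_1\to\infty$, all $|Z_{ak}|$ are at most $\log\lambda_1$ with probability $1-o(\lambda_1^{-1})$. On this event, uniformly,
\[
W_1-W_0=Z_{11}-Z_{01}+\frac{Z_{12}^2}{2\lambda_1}-\frac{Z_{02}^2}{2\lambda_0}+o(\lambda_1^{-1}).
\]
Let $f_0\ge c$ be the density of $Z_{11}-Z_{01}$ at zero. Conditioning on $(Z_{12},Z_{02})$ gives
\[
P(W_1\le W_0)=\frac12-f_0\Big\{\frac{E(Z_{12}^2)}{2\lambda_1}-\frac{E(Z_{02}^2)}{2\lambda_0}\Big\}+o(\lambda_1^{-1})\le\frac12-\frac{c}{\lambda_1}
\]
for large $\lambda_1$. The approximation cost $Cn^{-1/2}=Cr/\lambda_1$ is less than half of the last term when $r$ is small. \hfill$\square$

\end{document}
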